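# A Short Proof of the Well-Posedness Criterion for the Shooting Algorithm with a Single State Constraint and Control

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of a theorem of Bonnans and Hermant on optimal control problems with a scalar control and a regular scalar state constraint of order $q$. The theorem concerns a local solution with a Hamiltonian strongly convex in the control, finitely many junction times, strict complementarity at entry and exit points, and reducible touch points. It states that the shooting Jacobian is invertible if and only if the second-order sufficient condition holds and, when $q\ge3$, there is no boundary arc. We factor the Jacobian determinant into one explicit number for each entry or exit point, and a determinant that vanishes exactly when the second variation is degenerate. Nonnegativity of the second variation is proved directly, by prescribing the values of the constraint near the contact set.

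**Key-words:** Optimal control, state constraints, shooting algorithm, junction conditions, second-order optimality conditions.

## 1 Introduction

A shooting method replaces the optimality system of a control problem by finitely many equations. With a state constraint, the unknowns are the initial costate, the jumps of the costate, and the times at which the constraint becomes active or inactive. The standard convergence theory of Newton's method applies if the Jacobian of these equations is invertible, so one wants to express invertibility in terms of the control problem.

The formulation used for shooting goes back to Bryson, Denham and Dreyfus [6]. Jacobson, Lele and Speyer [10] and Maurer [14] related it to Pontryagin's principle and studied the junctions; see the survey [9]. Malanowski and Maurer [12, 13] gave sufficient conditions for invertibility. Bonnans and Hermant [3, Theorem 3.2] obtained a necessary and sufficient condition, which they extended to several constraints and controls in [5].

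This paper gives a simpler proof of the theorem of [3], for one control and one regular constraint of order $q$. We assume strong convexity of the Hamiltonian in the control, finitely many junctions, strict complementarity at entry and exit points, and reducible touch points. These hypotheses follow from those of [3], where it is implicit for $q=1$ that the time derivative of the constraint is twice differentiable (see Remark 3.1). We do not treat the sensitivity results of [3].

The proof in [3] rests on the junction theory of [10, 14], the no-gap second-order conditions of [4], a lemma identifying two quadratic forms, and the solution of an auxiliary problem by means of Legendre forms. We need none of these. Our argument has three steps.

1. We continue the integrated multiplier of a boundary arc beyond the ends of the arc. One differentiation then gives a formula, valid for every $q$, which explains the threshold $q=3$.
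2. We prescribe the constraint function near the contact set. The second-order necessary condition then follows from Taylor's formula, directly for the quadratic form that occurs in the theorem.
3. The Jacobian is block triangular. The formula of step 1 gives the diagonal entries belonging to entry and exit times. An integration by parts identifies the kernel of the remaining block with the null space of the quadratic form.

The only tools are the implicit function theorem, the differentiability of flows and the closed range theorem.

Several ideas come from earlier work. Integrated multipliers appear in [15, 8] for $q=1$ and in [14, 5, 1] for general $q$, and the continuity of the control is classical [10, 8, 5]. Testing second-order conditions on a dense set of directions that vanish near boundary arcs is an idea from [11, 5, 2]. Dmitruk and Samylovskiy [7] prescribe the variation of the constraint to obtain first-order conditions. The linearized jump conditions, the change of variables (14) and the link with a linear quadratic problem are from [3], following [12]. Our contribution is the shorter route through these ideas.

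Section 2 studies the junctions and defines the shooting mapping. Section 3 states and proves the theorem.

## 2 Junction Conditions

We consider the problem

$$
(\mathcal P)\qquad \min_{u\in L^\infty(0,T)} J(u):=\int_0^T\ell(u,y)\,dt+\phi(y(T)),\qquad \dot y=f(u,y),\quad y(0)=y_0,\quad g(y(t))\le0\ \text{ on }[0,T],
$$

where $u(t)\in\mathbb R$, $y(t)\in\mathbb R^n$ and $g$ is scalar. Local solutions are understood in the $L^\infty$ norm. Costates are row vectors, subscripts denote partial derivatives, and $[\varphi(t)]:=\varphi(t^+)-\varphi(t^-)$.

**Definitions.** Set $g^{(0)}:=g$ and $g^{(j)}:=g_y^{(j-1)}f$. The *order* $q$ is the first $j$ for which $g^{(j)}$ depends on $u$. Along a trajectory we write $x(t):=g(y(t))$, so that $x^{(j)}=g^{(j)}(u,y)$ for $j\le q$. The *contact set* is $\mathcal I:=\{t: x(t)=0\}$. The Hamiltonian and the augmented Hamiltonian are

$$
H(u,y,p):=\ell(u,y)+pf(u,y),\qquad \tilde H(u,y,p,\mu):=H(u,y,p)+\mu\,g^{(q)}(u,y).
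$$

An *extremal* is a feasible trajectory $(u,y)$, together with a costate $p$ of bounded variation and a nonnegative measure $\eta$ supported in $\mathcal I$, such that

$$
-dp=H_y\,dt+g_y\,d\eta,\qquad p(T)=\phi_y(y(T)),\qquad H_u=0\ \text{ a.e.} \tag{1}
$$

These are Pontryagin's conditions in normal form. As in [3], the multiplier $(p,\eta)$ is part of the hypotheses.

**Assumptions.** Throughout the paper we fix an extremal satisfying the following.

**(A0)** The order $q$ is finite, and $\ell,\phi,f,g^{(0)},\dots,g^{(q)}$ are of class $C^2$.

**(A1)** $g(y_0)<0$.

**(A2)** There is $\alpha>0$ with $H_{uu}(\hat u,y(t),p(t^\pm))\ge\alpha$ for all $\hat u\in\mathbb R$ and $t\in[0,T]$.

**(A3)** $g^{(q)}_u(\hat u,y(t))\ne0$ for all $\hat u\in\mathbb R$ and $t\in\mathcal I$.

**(A4)** The set $\mathcal I$ has finitely many components and does not contain $T$. If $q=1$, it has no isolated point.

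A component $[a,b]$ of $\mathcal I$ with $a<b$ is a *boundary arc*, with *entry point* $a$ and *exit point* $b$. An isolated point of $\mathcal I$ is a *touch point*. These points form the set $\mathcal T=\mathcal T_{en}\cup\mathcal T_{ex}\cup\mathcal T_{to}$ of *junction times*. They divide $[0,T]$ into boundary arcs, whose union is $\mathcal I_b$, and *interior arcs*.

Differentiating the definition of $g^{(j)}$ gives, along the trajectory,

$$
\frac{d}{dt}g_y^{(j-1)}=g_y^{(j)}-g_y^{(j-1)}f_y,\qquad g_u^{(j)}=g_y^{(j-1)}f_u,\qquad 1\le j\le q. \tag{2}
$$

**Lemma 2.1.** *The control is continuous on $[0,T]$ and of class $C^1$ on each closed arc. If $q=1$, then $\eta$ has no atom.*

*Proof.* Let $u^\pm(t)$ be the minimizer of $H(\cdot,y(t),p(t^\pm))$, so that $u=u^\pm$ a.e. By (A2),
$$\alpha|u^\pm(s)-\hat u|\le|H_u(\hat u,y(s),p(s^\pm))|.$$
Taking $\hat u=u^+(t)$ with $s\downarrow t$, and $\hat u=u^-(t)$ with $s\uparrow t$, shows that $u$ has one-sided limits $u^\pm(t)$.

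Let $\beta:=\eta(\{t\})$. At time $t$ we have $H(\cdot,y,p(t^+))=H(\cdot,y,p(t^-))-\beta g^{(1)}(\cdot,y)$. Adding the strong convexity inequalities for the two minimizers gives
$$\alpha[u(t)]^2\le\beta\,[\dot x(t)].$$
If $\beta>0$, then $t$ is an interior maximum point of $x$, so $[\dot x(t)]\le0$. Hence $u$ is continuous. It follows that $0=[H_u]=-\beta g_u^{(1)}$, and so $\beta=0$ if $q=1$.

Finally, apply the implicit function theorem to $H_u=0$ on interior arcs, where $(y,p)$ is $C^1$, and to $g^{(q)}(u,y)=0$ on boundary arcs. ∎

In particular $x\in C^q[0,T]$.

### 2.1 Alternative Formulation of Optimality Conditions

Let $[a,b]$ be a boundary arc, and let $V\subset(0,T)$ be an open interval with $V\cap\mathcal I=[a,b]$. On the whole of $V$ define

$$
\mu_1(t):=\eta\big([a,b]\cap(t,T]\big),\qquad \mu_j(t):=\int_t^T\mu_{j-1}(s)\,ds\quad(2\le j\le q),\qquad P:=p-\sum_{j=1}^q\mu_j\,g_y^{(j-1)}(y).
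$$

Each $\mu_j$ vanishes to the right of $b$ and is a polynomial to the left of $a$. The function $\mu_q$ is continuous, by Lemma 2.1 if $q=1$. From (1), (2) and $d\mu_1=-d\eta$ we get

$$
-dP=\Big(H_y(u,y,p)+\sum_{j=1}^q\mu_j\big(g_y^{(j)}-g_y^{(j-1)}f_y\big)-\sum_{j=2}^q\mu_{j-1}g_y^{(j-1)}\Big)dt=\tilde H_y(u,y,P,\mu_q)\,dt.
$$

Thus $P$ is $C^1$ on $V$. The difference $H(\hat u,y,p)-\tilde H(\hat u,y,P,\mu_q)=\sum_{1\le j<q}\mu_jg^{(j)}(y)$ does not depend on $\hat u$, so

$$
\tilde H_u(u,y,P,\mu_q)=0,\qquad \tilde H_{uu}(u,y,P,\mu_q)\ge\alpha\qquad\text{on }V. \tag{3}
$$

Define $(p_q,\eta_q):=(P,\mu_q)$ on each boundary arc and $(p_q,\eta_q):=(p,0)$ on interior arcs. To each $\tau\in\mathcal T$ attach $m_\tau$ *jump parameters* $\nu_\tau^j$:

- at an entry point, $m_\tau:=q$ and $\nu_\tau^j:=\mu_j(\tau^-)$;
- at an exit point, $m_\tau:=0$;
- at a touch point, $m_\tau:=1$ and $\nu^1_\tau:=\eta(\{\tau\})$.

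These are the alternative multipliers of [3, Remark 2.3(i)]. Put $\nu_\tau^j:=0$ for all other $j$, and $S_\tau(y):=\sum_{j=1}^{m_\tau}\nu_\tau^jg^{(j-1)}(y)$. With $\tilde H$ now evaluated at $(u,y,p_q,\eta_q)$, we have

$$
\dot y=f,\qquad -\dot p_q=\tilde H_y,\qquad \tilde H_u=0\qquad\text{on each arc}, \tag{4}
$$

$$
g^{(q)}(u,y)=0\ \text{ on boundary arcs},\qquad \eta_q=0\ \text{ on interior arcs}, \tag{5}
$$

$$
[y(\tau)]=0,\qquad [p_q(\tau)]=-DS_\tau(y(\tau)),\qquad\tau\in\mathcal T. \tag{6}
$$

At entry and exit points, (6) expresses the continuity of $P$. The continuity of $\mu_q$, and the fact that $q\ge2$ if there is a touch point, also give

$$
[\eta_q(\tau)]=\nu_\tau^q,\qquad\tau\in\mathcal T. \tag{7}
$$

### 2.2 Entry and Exit Points

For an entry or exit point $\tau$, let $\tau^\circ$ denote the limit taken from the adjacent interior arc, and set $d_\tau:=x^{(q+1)}(\tau^\circ)$.

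**Lemma 2.2.** *At an entry or exit point $\tau$,*

$$
d_\tau=\pm\frac{(g_u^{(q)})^2}{\tilde H_{uu}}\,[\dot\mu_q(\tau)].
$$

*The jump $[\dot\mu_q(\tau)]$ equals $\dot\eta_1(\tau^+)$ at an entry point and $-\dot\eta_1(\tau^-)$ at an exit point if $q=1$. It equals $\eta(\{\tau\})$ if $q=2$, and $0$ if $q\ge3$.*

*Proof.* On $[a,b]$ we have $\mu_q=-H_u(u,y,P)/g_u^{(q)}$, so $\mu_q$ is continuous and piecewise $C^1$ on $V$. Differentiate the equality in (3) and the relation $x^{(q)}=g^{(q)}(u,y)$, and take jumps at $\tau$. Since $y$ and $P$ are $C^1$,

$$
\tilde H_{uu}[\dot u]+g_u^{(q)}[\dot\mu_q]=0,\qquad [x^{(q+1)}]=g_u^{(q)}[\dot u].
$$

As $x=0$ on $[a,b]$, we have $[x^{(q+1)}]=\pm d_\tau$, and the formula follows.

If $q=1$, then $\mu_1$ is constant on each side of $[a,b]$. If $q\ge2$, then $\dot\mu_q=-\mu_{q-1}$. This function jumps by $\eta(\{\tau\})$ if $q=2$ and is continuous if $q\ge3$. ∎

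### 2.3 The Shooting Algorithm

The shooting parameter $\theta$ consists of the initial costate $p_q(0)$, the jump parameters $(\nu_\tau^j)_{1\le j\le m_\tau}$, the touch times, and the entry and exit times. Let $\theta_0$ be its value for our extremal.

By (A2) and (A3), the algebraic equations in (4)–(5) define $(u,\eta_q)$ as a $C^1$ function of $(y,p_q)$ near each closed arc of the extremal. For $\theta$ near $\theta_0$ we can therefore integrate (4)–(6) from $(y_0,p_q(0))$, keeping the same succession of arcs. On each arc the solution extends to a slightly larger interval and is $C^1$ in $(t,\theta)$. The *shooting mapping* is

$$
\mathcal F(\theta):=\begin{pmatrix}
p_q(T)-\phi_y(y(T))\\
g^{(j-1)}(y(\tau)),\quad \tau\in\mathcal T,\ 1\le j\le m_\tau\\
g^{(1)}(y(\tau)),\quad\tau\in\mathcal T_{to}\\
g^{(q)}(u(\tau^\circ),y(\tau)),\quad\tau\in\mathcal T_{en}\cup\mathcal T_{ex}
\end{pmatrix}.
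$$

Up to the order of the components, this is the mapping (49) of [3]. It is $C^1$ and has as many components as unknowns. Moreover $\mathcal F(\theta_0)=0$, because $x$ is $C^q$, vanishes on $\mathcal I$, and is maximal at touch points.

## 3 Well-Posedness of the Shooting Algorithm

The algorithm is called *well-posed* if $D\mathcal F(\theta_0)$ is invertible. We add two assumptions: strict complementarity at the ends of boundary arcs, and reducibility of touch points.

**(A5)** Let $[a,b]$ be any boundary arc. If $q=1$, then $\dot\eta_1(a^+)<0$ and $\dot\eta_1(b^-)<0$. If $q=2$, then $\eta(\{a\})>0$ and $\eta(\{b\})>0$.

**(A6)** $\ddot x(\tau)<0$ for all $\tau\in\mathcal T_{to}$.

### 3.1 Statement of Main Results

For $v\in L^2(0,T)$, let $z_v$ solve $\dot z=f_yz+f_uv$ with $z(0)=0$, and put $\xi_v:=g_yz_v$. By (2),

$$
\xi_v^{(j)}=g_y^{(j)}z_v\quad(j<q),\qquad \xi_v^{(q)}=g_y^{(q)}z_v+g_u^{(q)}v. \tag{8}
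$$

The *critical space* is $K:=\{v\in L^2(0,T):\xi_v=0\text{ on }\mathcal I\}$. Writing $D^2\tilde H$ for the Hessian in $(u,y)$, define two continuous symmetric forms on $L^2(0,T)$:

$$
B_0(v,w):=\int_0^TD^2\tilde H\big((v,z_v),(w,z_w)\big)dt+\phi_{yy}\big(z_v(T),z_w(T)\big)+\sum_{\tau\in\mathcal T}D^2S_\tau\big(z_v(\tau),z_w(\tau)\big),
$$

$$
B(v,w):=B_0(v,w)-\sum_{\tau\in\mathcal T_{to}}\nu^1_\tau\,\frac{\dot\xi_v(\tau)\,\dot\xi_w(\tau)}{\ddot x(\tau)}.
$$

**Theorem 3.1 (Bonnans and Hermant).** *Let $(u,y)$ be a local solution of $(\mathcal P)$, with a multiplier $(p,\eta)$ such that (1) and (A0)–(A6) hold. The shooting algorithm is well-posed if and only if both of the following hold:*

*(i) $q\le2$, or there is no boundary arc;*

*(ii) $B(v,v)>0$ for all $v\in K\setminus\{0\}$.*

**Remark 3.1.** The quantity $B(v,v)$ is the cost (60) of [3], and $K$ is the space defined there by (61)–(64). So (ii) is the second-order sufficient condition (67) of [3]. The hypotheses compare as follows.

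- In [3] the data are $C^{2q}$, which gives the smoothness in (A0) for $q\ge2$. For $q=1$ we take $g^{(1)}\in C^2$. This is implicit in [3], since the cost (60) contains the Hessian of $g^{(1)}$.
- Our (A3) follows from (A3) of [3], and also from the weaker version in its Remark 2.1.
- Touch points are excluded for $q=1$ in [3] as well; see its Remark 2.9.
- Our (A5) is the case $q\le2$ of (55)–(56) in [3]. Indeed, for $q=2$ we have $\nu_a^1+\dot\eta_2(a^+)=\eta(\{a\})$ and $\dot\eta_2(b^-)=-\eta(\{b\})$. We need no strict complementarity inside boundary arcs or at touch points.

The theorem follows from Lemma 2.2 and the next two propositions. Both assume (A0)–(A4) and (A6), and the second does not require optimality.

**Proposition 3.1.** *If $(u,y)$ is a local solution of $(\mathcal P)$, then $B(v,v)\ge0$ for all $v\in K$.*

**Proposition 3.2.** *There is a square matrix $M$ such that*

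$$
\det D\mathcal F(\theta_0)=\det M\prod_{\tau\in\mathcal T_{en}\cup\mathcal T_{ex}}d_\tau,
$$

*and $\ker M$ is isomorphic to the null space $K_0:=\{v\in K: B(v,w)=0\text{ for all }w\in K\}$.*

### 3.2 Proof of the Second-Order Necessary Condition (Proposition 3.1)

Choose $\delta>0$ so that the closed $2\delta$-neighborhoods of the components of $\mathcal I$ are disjoint, lie in $(0,T)$, and contain no zero of $g_u^{(q)}(u(t),y(t))$. Let $N$ be the closed $\delta$-neighborhood of $\mathcal I$. The variation of the constraint can be chosen freely on $N$.

**Lemma 3.1.** *There is a bounded linear map $R:W^{q,2}(N)\to L^2(0,T)$, also bounded from $W^{q,\infty}(N)$ to $L^\infty(0,T)$, such that $\xi_{Rh}=h$ on $N$.*

*Proof.* We construct $v=Rh$ from left to right. For each component $[s,s']$ of $N$, take $v=0$ from the end of the previous component (or from time $0$) until $s-\delta$. By (8), the derivatives of $\xi_v$ of order less than $q$ at $s-\delta$ are then known. Extend $h$ to $[s-\delta,s]$ by the Hermite polynomial of degree less than $2q$ that matches these derivatives at $s-\delta$ and those of $h$ at $s$. On $[s-\delta,s']$ use the linear feedback
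$$v=\big(h^{(q)}-g_y^{(q)}z\big)/g_u^{(q)}.$$
By (8), $\xi_v=h$ on this interval. After the last component take $v=0$. Every step is linear and bounded for both pairs of norms. ∎

*Proof of Proposition 3.1.*

*Step 1: density.* It suffices to treat bounded $v\in K$ for which $\xi_v$ vanishes on a neighborhood of $\mathcal I_b$. To see this, let $v\in K$ and $h:=\xi_v|_N$. Define $h_k\in W^{q,\infty}(N)$ by keeping the derivatives of $h$ of order less than $q$ at entry and touch points, and replacing $h^{(q)}(t)$ by $0$ wherever $|h^{(q)}(t)|>k$ or $\operatorname{dist}(t,\mathcal I)<1/k$.

Then $h_k$ vanishes near $\mathcal I_b$ and at touch points. Since $h^{(q)}=0$ a.e. on $\mathcal I$, we have $h_k\to h$ in $W^{q,2}(N)$. Take bounded $w_k\to v$ in $L^2$. The directions $w_k+R(h_k-\xi_{w_k}|_N)$ have the required properties and tend to $v$ in $L^2$.

*Step 2: a feasible curve.* Fix such a $v$ and write $\xi:=\xi_v$. For each touch point choose
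$$c_\tau>\frac{\dot\xi(\tau)^2}{2|\ddot x(\tau)|}.$$
Let $c$ be the function on $N$ equal to $c_\tau$ on the component containing the touch point $\tau$, and to $0$ on the components containing boundary arcs.

Let $G$ send a control to the restriction to $N$ of its constraint function. It is $C^1$ from a neighborhood of $u$ in $L^\infty$ into $W^{q,\infty}(N)$, because the $j$-th time derivative of the constraint function is $g^{(j)}$ evaluated along the trajectory. Its derivative at $u$ is $w\mapsto\xi_w|_N$. Consider the equation

$$
G(u+\varepsilon v+Rh)-(x+\varepsilon\xi-\varepsilon^2c)=0,\qquad h\in W^{q,\infty}(N).
$$

It holds at $(\varepsilon,h)=(0,0)$. There the derivative in $h$ is the identity and the derivative in $\varepsilon$ is zero. The implicit function theorem gives a solution $h=o(\varepsilon)$. We obtain trajectories with

$$
(u_\varepsilon,y_\varepsilon)=(u,y)+\varepsilon(v,z_v)+o(\varepsilon)\ \text{ in }L^\infty\times W^{1,\infty},\qquad g(y_\varepsilon)=x+\varepsilon\xi-\varepsilon^2c\ \text{ on }N. \tag{9}
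$$

They are feasible for small $\varepsilon>0$. Near $\mathcal I_b$ we have $g(y_\varepsilon)=x\le0$. At a touch point choose $\rho>|\dot\xi(\tau)|$ and $0<\kappa<|\ddot x(\tau)|$ with $\rho^2/(2\kappa)\le c_\tau$. For $s$ in a neighborhood of $0$ independent of $\varepsilon$,

$$
(x+\varepsilon\xi)(\tau+s)\le-\tfrac12\kappa s^2+\varepsilon\rho|s|\le\frac{\varepsilon^2\rho^2}{2\kappa}\le\varepsilon^2c_\tau .
$$

Outside these neighborhoods $x$ is bounded above by a negative constant, and $y_\varepsilon\to y$ uniformly.

*Step 3: Taylor's formula.* With the multipliers and junction times fixed, define on $L^\infty\times W^{1,\infty}$ the $C^2$ function

$$
L(\hat u,\hat y):=\int_0^T\big(\tilde H(\hat u,\hat y,p_q,\eta_q)-p_q\dot{\hat y}\big)dt+\phi(\hat y(T))+\sum_{\tau\in\mathcal T}S_\tau(\hat y(\tau)).
$$

For any direction $(w,z)$ with $z(0)=0$, integration by parts on each arc gives

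$$
DL(u,y)(w,z)=\int_0^T\!\big(\tilde H_uw+(\tilde H_y+\dot p_q)z\big)dt+\sum_{\tau\in\mathcal T}\big([p_q]+DS_\tau\big)z(\tau)+\big(\phi_y-p_q(T)\big)z(T)=0.
$$

Hence, by (9),
$$L(u_\varepsilon,y_\varepsilon)-L(u,y)=\tfrac12\varepsilon^2B_0(v,v)+o(\varepsilon^2).$$
On the other hand, $g(y_\varepsilon)$ vanishes on $\mathcal I_b$ and equals $-\varepsilon^2c_\tau$ at touch points. So $L(u_\varepsilon,y_\varepsilon)=J(u_\varepsilon)-\varepsilon^2\sum_{\tau\in\mathcal T_{to}}\nu^1_\tau c_\tau$, and $L(u,y)=J(u)$. Since $J(u_\varepsilon)\ge J(u)$, we conclude that

$$
B_0(v,v)+2\sum_{\tau\in\mathcal T_{to}}\nu_\tau^1c_\tau\ge0.
$$

Letting each $c_\tau$ decrease to $\dot\xi(\tau)^2/(2|\ddot x(\tau)|)$ gives $B(v,v)\ge0$. ∎

### 3.3 Proof of the Well-Posedness (Proposition 3.2 and Theorem 3.1)

*Proof of Proposition 3.2.*

*Step 1: linearization.* Vary $\theta_0$ in a direction $(\pi_0,\gamma,\sigma)$, whose components are the variations of the initial costate, the jump parameters and the junction times. On each arc let $(v,z,\pi,\zeta)$ be the derivative of $(u,y,p_q,\eta_q)$ at fixed $t$.

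The first relation of (6) gives $[z]+\sigma_\tau[\dot y]=0$, and $[\dot y]=0$ by Lemma 2.1. Thus $z=z_v$. The remaining equations in (4)–(5) give

$$
-\dot\pi=\tilde H_{yy}z+\tilde H_{yu}v+\pi f_y+\zeta g_y^{(q)}, \tag{10}
$$

$$
r:=\tilde H_{uy}z+\tilde H_{uu}v+\pi f_u+\zeta g_u^{(q)}=0, \tag{11}
$$

$$
\xi_v^{(q)}=0\ \text{ on }\mathcal I_b,\qquad\zeta=0\ \text{ off }\mathcal I_b. \tag{12}
$$

Differentiating the second relation of (6) gives

$$
[\pi]+\sigma_\tau[\dot p_q]=-D^2S_\tau(z+\sigma_\tau f,\cdot)-\sum_{j=1}^{m_\tau}\gamma_\tau^jg_y^{(j-1)}.
$$

By (4), (6) and (7), $[\dot p_q]=DS_\tau f_y-\nu_\tau^qg_y^{(q)}$. By (2), $D^2S_\tau(f,\cdot)+DS_\tau f_y=\sum_{j=1}^q\nu_\tau^jg_y^{(j)}$. The terms in $g_y^{(q)}$ cancel, and we are left with

$$
[\pi(\tau)]=-D^2S_\tau(z(\tau),\cdot)-\sum_{j=1}^{m_\tau}\lambda_\tau^jg_y^{(j-1)}-\mathbf 1_{\{\tau\in\mathcal T_{to}\}}\,\sigma_\tau\nu_\tau^1g_y^{(1)}, \tag{13}
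$$

where, recalling that $\nu_\tau^0=0$,

$$
\lambda_\tau^j:=\gamma_\tau^j+\sigma_\tau\nu_\tau^{j-1},\qquad 1\le j\le m_\tau. \tag{14}
$$

Equations (11)–(12) express $(v,\zeta)$ linearly in terms of $(z,\pi)$. The linearized state equation and (10)–(13), with $z(0)=0$ and $\pi(0)=\pi_0$, therefore have a unique solution. This solution depends only on
$$\omega:=\big(\pi_0,\ \lambda,\ (\sigma_\tau)_{\tau\in\mathcal T_{to}}\big).$$

*Step 2: factorization.* Since $x^{(j)}(\tau)=0$ for $j\le m_\tau$, the four groups of components of $D\mathcal F(\theta_0)(\pi_0,\gamma,\sigma)$ are

$$
\pi(T)-\phi_{yy}(z(T),\cdot),\qquad \xi_v^{(j-1)}(\tau),\qquad \dot\xi_v(\tau)+\sigma_\tau\ddot x(\tau),\qquad \xi_v^{(q)}(\tau^\circ)+\sigma_\tau d_\tau. \tag{15}
$$

The first three groups depend only on $\omega$; denote them by $M\omega$. The change of variables (14) has determinant $1$. In the new variables the Jacobian is

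$$
\begin{pmatrix}M&0\\ *&\operatorname{diag}(d_\tau)\end{pmatrix},
$$

which proves the determinant formula.

*Step 3: the kernel.* Define a bounded operator $A$ from $L^2(0,T)$ to the Hilbert space $E:=L^2(\mathcal I_b)\times\prod_\tau\mathbb R^{m_\tau}$ by

$$
Av:=\Big(\xi_v^{(q)}|_{\mathcal I_b},\ \big(\xi_v^{(j-1)}(\tau)\big)_{\tau\in\mathcal T,\,1\le j\le m_\tau}\Big).
$$

Its kernel is $K$, and it is onto by Lemma 3.1.

Take any $v\in L^2(0,T)$ and $(\zeta,\lambda)\in E$, and extend $\zeta$ by zero. Put $z:=z_v$, and $\sigma_\tau:=-\dot\xi_v(\tau)/\ddot x(\tau)$ at touch points. Solve (10) and (13) backward from $\pi(T)=\phi_{yy}(z(T),\cdot)$, and let $r$ be the expression in (11). For every $w\in L^2(0,T)$, on each arc,

$$
\frac d{dt}(\pi z_w)=rw-D^2\tilde H\big((v,z_v),(w,z_w)\big)-\zeta\,\xi_w^{(q)}.
$$

Integrate this identity and use (8), (13) and the value of $\pi(T)$. The last term of (13) produces exactly $B-B_0$, so

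$$
\int_0^Trw\,dt=B(v,w)+\langle(\zeta,\lambda),Aw\rangle. \tag{16}
$$

We claim that $\omega\mapsto(v,\zeta,\lambda)$ is an isomorphism from $\ker M$ onto the space of solutions of

$$
Av=0,\qquad B(v,\cdot)+A^*(\zeta,\lambda)=0. \tag{17}
$$

Let $M\omega=0$. The first and third groups in (15) say that $\pi$ and the $\sigma_\tau$ at touch points are those just constructed, so $(v,\zeta,\lambda)$ determines $\omega$. The second group and (12) give $Av=0$. Equations (11) and (16) give the rest of (17).

Conversely, given a solution of (17), construct $\pi$ and the $\sigma_\tau$ as above. By (16), $r=0$, so (10)–(13) hold. By the uniqueness in Step 1, $(v,z_v,\pi,\zeta)$ is the solution generated by $\omega:=(\pi(0),\lambda,(\sigma_\tau)_{\tau\in\mathcal T_{to}})$. Then $M\omega=0$ by (15), which proves the claim.

Since $A$ is onto, $A^*$ is injective and its range is $K^\perp$. For a given $v$, system (17) thus has a solution $(\zeta,\lambda)$ if and only if $v\in K_0$, and this solution is unique. Hence $\ker M$ is isomorphic to $K_0$. ∎

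*Proof of Theorem 3.1.* By Lemma 2.2, (A3) and (A5), every $d_\tau$ is nonzero if $q\le2$, and every $d_\tau$ is zero if $q\ge3$. The product in Proposition 3.2, equal to $1$ when empty, is therefore nonzero if and only if (i) holds.

By Proposition 3.1, $B$ is positive semidefinite on $K$. The Cauchy–Schwarz inequality then gives $K_0=\{v\in K:B(v,v)=0\}$. So $\det M\ne0$ if and only if (ii) holds. ∎
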